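# Beyond Hash Tables: Provably Fast $k$-Way Similarity Search in Near-Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrivastava and Li solved approximate $k$-way resemblance search with space $n^{1+\rho}$ and query time about $n^\rho$. We extend their theorem to a trade-off that reaches near-linear space. For $1/10\le\rho<1/3$ and $0\le s\le\rho$, space $\tilde O(n^{1+\rho-s})$ suffices for query time $n^{\rho+2.2s+\varepsilon}$, on every dataset and at all constant thresholds. McCauley's function inversion method gives $n^{\rho+3s}$. At near-linear space the exponent thus falls from $4\rho$ to at most $3.2\rho$, and we obtain a smaller strict gain for $\rho<1/10$. The main tool is a short certificate, stored with each set, that keeps the set out of crowded buckets. We also treat queries that ask for several sets. In particular, when $(k-1)\rho<1$ and the lower threshold are held fixed, we reduce the time for the $k$-way best cluster problem from $n^{1+(k-1)\rho}$ to $n^{1+O(1/\log k)}$.

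## 1 Introduction and Motivation

The $k$-way resemblance of sets $S_1,\dots,S_k$ is
$$\mathcal R(S_1,\dots,S_k)=\frac{|S_1\cap\dots\cap S_k|}{|S_1\cup\dots\cup S_k|}.$$
A query gives $k-1$ sets and asks for one more from a collection of size $n$. If resemblance $R_0$ is attainable, the answer must reach $cR_0$. Motivated by set expansion and group recommendation, Shrivastava and Li [1, Theorem 1] obtained query time $O(n^\rho\log n)$ and space $O(n^{1+\rho})$, where
$$\rho=\frac{\log(1/R_0)}{\log(1/cR_0)}.$$

**Space is the bottleneck.** That index lists each set $n^\rho$ times. Later hashing methods [2, 3, 4] improve on minwise hashing for pairwise search, and [3, 4] allow near-linear space. For small $R_0$, however, explicit lists of near-linear total size force almost linear query time (Section 7). Small thresholds matter here, since resemblance can only decrease as sets are added.

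**Implicit tables.** McCauley [5] replaced hash tables by function inversion structures [6, 7]. His theorem gives space $\tilde O(n^{1+\rho-s})$ and query time $\tilde O(n^{\rho+3s})$, hence exponent $4\rho$ at near-linear space. Reporting many preimages at once, a problem studied in [8], leads quickly to exponent $4\rho/(1+\rho)$. We treat this as a second baseline and do not claim it.

**Our contribution.** We beat the first baseline for every $\rho<1/3$ and the second for every $\rho<1/4$. Inversion is slow when many stored sets collide with one another, even if none collides with the query. We show that one of two things happens. Either the near set has a short certificate that filters out such collisions, or so many other sets are acceptable answers that a small sample contains one.

The result has limits. It does not lower the exponent at $s=0$, and at large thresholds the methods of [3, 4, 5] can be better.

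**Organization.** Section 2 reviews function inversion, and Section 3 formulates the problems. Section 4 proves the main theorem. Sections 5 and 6 treat other similarities and other search problems. Section 7 compares the bounds.

## 2 Function Inversion

Throughout, $\tilde O$ hides powers of $\log n$. The two lemmas in this section are tools, not new results. They use the chains of Hellman [6] and Fiat and Naor [7], in Oechslin's rainbow form [9]. Rigorous rainbow constructions appear in [8, 10]. We prove the versions we need.

Consider $\mathrm{poly}(n)$ functions on $[n']$, where $n'\le n$. Each has values of $\tilde O(1)$ bits and can be evaluated in time $\tilde O(1)$. Let $\sigma=O(\sqrt{n'})$ be a positive integer. Write $w_f(x)=|f^{-1}(f(x))|$, and let $\bar w(f)$ be its average over $x$.

**Lemma 1** *Suppose every fibre has at most $\sigma$ elements. With $\tilde O(n')$ shared words and $\tilde O(n'/\sigma)$ words per function, any fibre of any of the functions $f$ can be listed in time $\tilde O(\sigma^2\bar w(f))$.*

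**Proof:** Pad the domain to $\mathbb F_N$, for a prime $N=\Theta(n')$ with $N\ge\max(n',4\sigma)$, giving each new element a private value. Put $w=\lceil\bar w(f)\rceil\le\sigma$.

A *table* uses independent random affine maps $g_1,\dots,g_\sigma$ from values, encoded as vectors, to $\mathbb F_N$. Each map is pairwise independent. Build $M=\lceil N/(16\sigma w)\rceil$ chains $x_{j+1}=g_j(f(x_j))$ from independent uniform starts. Store $(x_1,x_{\sigma+1})$ for each chain whose endpoint is unique.

Given a value $v$, try every position $j$: continue from $g_j(v)$ to an endpoint, look it up, and rerun the stored chain. In $O(\sigma^2)$ steps this finds every preimage of $v$ in positions $1,\dots,\sigma$ of a stored chain.

Fix $x$, and condition on its occupying a given position of a given chain. This event has probability $1/N$. The other positions of that chain are independent and uniform, so $x$ recurs there with probability at most $1/4$.

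Conditioning on the entire chain fixes one value of each $g_j$. A second chain $(x'_j)$ therefore takes uniform steps until $f(x'_j)=f(x_j)$ first holds. The probability that it merges in this way, visits $x$, or shares the endpoint is at most $(\sum_jw_f(x_j)+\sigma+1)/N$. Averaged over the first chain, this is at most $4\sigma w/N$. The union bound over the other $M-1$ chains is at most $1/4$.

So with conditional probability at least $1/2$, the chain is stored and this is the only occurrence of $x$. These events are disjoint for different chains and positions. Hence a table covers $x$ with probability at least $M\sigma/(2N)\ge1/(32w)$.

Use $O(w\log n)$ tables per function, sharing the affine maps among the functions, and redraw until every $x$ is covered for every $f$. The stated bounds follow. □

**Lemma 2** *For arbitrary functions, cut each fibre into pieces of $\sigma$ elements, the last possibly smaller. In the same space, each piece can be listed in time $\tilde O(\sigma^3)$.*

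**Proof:** Cut in index order. Store the values with more than $\sigma$ preimages, together with their cut points. This takes $\tilde O(n'/\sigma)$ words. Apply Lemma 1 to $x\mapsto(f(x),\text{piece number of }x)$. □

## 3 $k$-Way Similarity Search Formulation

Let $\mathcal C$ be a collection of $n$ nonempty sets. The parameters $R_0,c\in(0,1)$, the failure probability and $t$ are constants. In each problem, if some solution has resemblance at least $R_0$, we must report one with resemblance at least $cR_0$.

1. (**$c$-NN**) Given one or more query sets, report one member of $\mathcal C$.
2. (**$c$-CP with $t$ outputs**) Given one or more query sets, report $t$ distinct members. The close pair problem of [1] has $t=2$.
3. (**$c$-BC**) With no query, report $k=t+1$ distinct members.

As in [1], we do not charge for storing permutations. Each query set is minwise hashed $O(\log n)$ times, and we count this cost separately.

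**From sets to strings.** Take $d$ independent minwise hashes, and represent each member of $\mathcal C$ by its string $x$ of hash values. Represent the query by a string $q$, where $q_i$ is the common $i$th hash of the query sets, or a new symbol if they disagree.

The *agreement* of several strings is the fraction of coordinates on which all are equal. Its expectation is the resemblance [1, Eq. (2)]. Fix $\zeta>0$. By Hoeffding's inequality, $d=O(t\zeta^{-2}\log n)$ makes the agreement of $q$ with every $t$-tuple accurate to within $\zeta$, with probability $1-1/n$.

It therefore suffices to solve the problems for strings, with thresholds $R=R_0-\zeta$ and $r=cR_0+\zeta$. Inside proofs, $\rho$ means $\log R/\log r$, which tends to the original exponent as $\zeta\to0$. An answer is *valid* if its agreement with $q$ is at least $r$, and *far* otherwise.

Our algorithms check every candidate and stop at the first valid one. Constant success probability and expected time bounds thus suffice, since we can truncate long runs and repeat independently.

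## 4 A Space-Saving Algorithm for $k$-Way $c$-NN

For $0<\rho<1/3$, put $\beta=\rho/(1+\rho)$ and
$$G(v,h)=\max\Big\{v(1-h),\ \frac{4v}{1+v}-3h\Big\}.$$
For $\lambda\in[1-\beta,3/2]$ and $\theta_0\in[0,1-\rho]$, let $y=\max\{0,\ \beta-\theta_0(\lambda-1+\beta)\}$. Define the continuous function
$$\alpha(\rho)=\min_{\lambda,\theta_0}\ \max\Big\{3\rho\lambda+y,\ \max_{0\le\theta\le\theta_0}G(\rho+\theta,\ y+\lambda\theta)\Big\}.\tag{1}$$

**Theorem 1** *Let $k\ge2$, $\rho<1/3$, $0\le s\le\rho$ and $\varepsilon>0$. There is a data structure for $k$-way resemblance $c$-NN with polynomial preprocessing time,*
$$\text{space }\ \tilde O(n^{1+\rho-s})\qquad\text{and query time }\ O\big(n^{\rho-s+s\,\alpha(\rho)/\rho+\varepsilon}\big).$$
*Moreover:*

- *(a) $\alpha(\rho)\le4\rho/(1+\rho)<1$, and the first inequality is strict for $\rho<1/4$;*
- *(b) $\alpha(\rho)\le16\rho/5$ for $\rho\ge1/10$, so the query time is then $O(n^{\rho+2.2s+\varepsilon})$.*

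For $\rho\ge1/3$, indexing $n^{s/\rho}$ equal parts separately already gives query exponent at most $\rho+2s$.

The main work is the case $s=\rho$. Put $\ell=\log n/\log(1/r)$, so that $r^\ell=1/n$ and $R^\ell=n^{-\rho}$. A tuple $T\in[d]^i$ partitions the strings into *buckets* by their restrictions $x_T$. Unless stated otherwise, tuples have independent uniform entries.

### 4.1 Searching a sample

**Lemma 3** *Let $0\le h\le1$ and $0<v\le1$. For $\lceil n^{1-h}\rceil$ strings and thresholds $r^v$ and $r$, there is a structure with space $\tilde O(n)$ and query time $\tilde O(n^{G(v,h)})$.*

**Proof:** Let $\kappa=\min\{1-h,1/(1+v)\}$, $K=\lceil\kappa\ell\rceil$ and $\sigma=\lceil n^{1-h-\kappa}\rceil$. Draw $\lceil3r^{-vK}\rceil=O(n^{v\kappa})$ tuples of length $K$. With probability at least $1-e^{-3}$, the near string shares a bucket with $q$ under one of them.

Store the maps $x\mapsto x_T$ by Lemma 2, which applies because $\kappa\ge(1-h)/2$. The space is $\tilde O(n+n^{(1+v)\kappa})=\tilde O(n)$.

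Each bucket of $q$ has $O(\sigma)$ far strings in expectation, so we list $O(1)$ pieces per tuple in expectation. The time exponent is $v\kappa+3(1-h-\kappa)$, which equals one of the two terms of $G$. □

Taking $h=0$ gives the baseline $4\rho/(1+\rho)$.

### 4.2 Certificates against crowding

Fix $\lambda,\theta_0,y$ as in (1), and set
$$K_0=\lceil(1-\beta)\ell\rceil,\quad H=\lceil\lambda\ell\rceil,\quad a=r^{\theta_0},\quad m=n^y,\quad \eta=\frac1{4(H+1)}.$$
Since $r\le a$, the definition of $y$ gives
$$n\,r^i a^{H-i}=O(m)\qquad(K_0\le i\le H).\tag{2}$$

Let $E(x,x')$ be the set of coordinates where $x$ and $x'$ agree. For a distribution $\nu$ on $[d]$, define the *load*
$$\Lambda_x(\nu)=\sum_{x'\ne x}\big(\nu(E(x,x'))^H-a^H\big)_+,$$
where the sum is over the other members of the collection. This is a convex function of $\nu$. Write $U_A$ for the uniform distribution on a nonempty $A\subseteq[d]$. Call $A$ *safe for $x$* if $\Lambda_x(U_A)\le m$.

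A string may have very many safe sets, but one short test serves them all. The proof uses the optimality condition for log-optimal portfolios, as in Bell and Cover [11].

**Lemma 4** *Suppose $x$ has a safe set. There are a distribution $\mu_x$ with $\Lambda_x(\mu_x)\le m$ and a test on tuples of length $j\le H$, using $\tilde O(1)$ space and time, such that:*

- *(i) for every safe $A$, a uniform tuple of $A^j$ is rejected with probability at most $\eta$;*
- *(ii) for every $E\subseteq[d]$, a uniform tuple of $[d]^j$ is accepted and lies in $E^j$ with probability at most $(e/\eta)\,\mu_x(E)^j$.*

**Proof:** Let $W$ be the union of the safe sets. Choose $\mu=\mu_x$ to maximize $\sum_{i\in W}\ln\mu(i)$ over the convex hull of $\{U_A:A\text{ safe}\}$. Convexity gives $\Lambda_x(\mu)\le m$. Differentiating from $\mu$ towards a safe $U_A$ gives
$$\sum_{i\in W}\frac{U_A(i)}{\mu(i)}\le|W|\le d.\tag{3}$$
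In particular, $\mu(i)\ge d^{-2}$ on $W$. So we can store $\tilde O(1)$-bit numbers $\tilde\mu(i)\in[\mu(i),(1+1/H)\mu(i)]$. Accept $(i_1,\dots,i_j)$ if $\prod_b\big(d\tilde\mu(i_b)\big)\ge\eta$.

By (3), the product $\prod_b\big(d\mu(i_b)\big)^{-1}$ has mean at most $1$ on $A^j$. On rejected tuples it exceeds $1/\eta$, so Markov's inequality gives (i). An accepted tuple satisfies $d^{-j}\le(e/\eta)\prod_b\mu(i_b)$, and summing over accepted tuples in $E^j$ gives (ii). □

A string with no safe set rejects every tuple. Since $2^d=\mathrm{poly}(n)$, the safe sets can be enumerated in polynomial time. The objective is strongly concave, so convex programming finds the weights to the required accuracy in polynomial time.

**Lemma 5** *There is a structure with space $\tilde O(n)$ and query time $\tilde O(n^{3\rho\lambda+y})$ that finds a valid string whenever, for some $x$, the set $A=E(q,x)$ has size at least $Rd$ and is safe for $x$.*

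**Proof:** Put $B_i=\lceil R^{-i}\rceil$ and $\sigma=B_H=O(n^{\rho\lambda})=O(\sqrt n)$. A bucket of a length-$i$ tuple is *heavy* if it has more than $B_i$ strings. We build one stage for each $i\in[K_0,H]$, and a final stage.

*Stage $i$.* Draw $B_i\lceil\log^2n\rceil$ prefixes $T\in[d]^i$. For each, record the keys of the heavy buckets of $T$ and of $T^-$, the tuple $T$ without its last entry. With each key, store $O(\log n)$ random members of its bucket.

For each prefix, draw $\lceil R^{-(H-i)}\rceil$ suffixes $T'\in[d]^{H-i}$. Define $f_{T,T'}(z)=z_{TT'}$ if the string $z$ accepts both $T$ and $T'$ and its $T$-bucket is not heavy. Otherwise give $z$ a private value. All fibres have size at most $B_i\le\sigma$, so we can store these $\tilde O(\sigma)$ functions by Lemma 1. The functions and the records each take $\tilde O(n)$ space in total.

A prefix is *active* if $i=K_0$ or the $T^-$-bucket of $q$ is heavy. For each active prefix, the query first checks the stored members of that bucket, if any. It then lists $f_{T,T'}^{-1}(q_{TT'})$ for every suffix $T'$.

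*Final stage.* Draw $\sigma\lceil\log^2n\rceil$ tuples of length $H$, and store their buckets by Lemma 2, again in space $\tilde O(n)$. The query lists its bucket, piece by piece, only if that bucket is heavy.

*Correctness.* Draw a uniform tuple of $A^H$. Let $I$ be the least $i\in[K_0,H]$ for which the bucket of $x$ under the first $i$ entries is not heavy. Put $I=\infty$ if there is none. Some value of $I$ has probability at least $1/(H+1)$.

If that value is $\infty$, each tuple of the final stage exposes $x$ with probability at least $R^H/(H+1)$.

Otherwise let the value be $i$. A prefix of stage $i$ lies in $A^i$ and has a suffix in $A^{H-i}$ with probability at least $R^i/2$. Given this, the prefix and its first such suffix form a uniform tuple of $A^H$. By Lemma 4(i), with probability at least $1/(H+1)-2\eta=1/(2H+2)$, we have $I=i$ and $x$ accepts both parts. The prefix is then active and $f_{T,T'}(x)=q_{TT'}$, so $x$ is listed.

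In both cases, the independent repetitions succeed with probability $1-o(1)$.

*Time of stage $i$.* With high probability, the query stops at any heavy bucket it checks in which at least half the strings are valid. So for $i>K_0$ we need only count prefixes whose $T^-$-bucket contains more than $B_{i-1}/2$ far strings. By Markov's inequality, their expected number is $\tilde O(nr^i)$. The same bound holds for $i=K_0$, because $B_{K_0}$ and $nr^{K_0}$ are both $\Theta(n^\beta)$.

An inversion costs $\tilde O(\sigma^2\bar w(f))$, and $\bar w(f)-1$ is $1/n$ times the number of ordered pairs of different members $z,z'$ with $f(z)=f(z')$. The term $1$ contributes $\tilde O(\sigma^3)$ in total. A string with no safe set is in no colliding pair. For any other $z$, call $(z,z')$ *close* if $\mu_z(E(z,z'))^H>2a^H$.

For close pairs, apply Lemma 4(ii) to both $T$ and $T'$. The expected number of close $z'$ colliding with $z$ is at most
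$$(e/\eta)^2\sum_{z'\text{ close}}\mu_z(E(z,z'))^H\le2(e/\eta)^2\Lambda_z(\mu_z)=\tilde O(m).$$
Summed over all $\tilde O(\sigma)$ functions, active or not, close pairs contribute $\tilde O(\sigma^3m)$.

For the remaining pairs, fix any prefix $T$. If $z$ has a non-private value, at most $B_i$ strings share its $T$-bucket. Each one that is not close satisfies $\mu_z(E(z,z'))^{H-i}\le2a^{H-i}$. By Lemma 4(ii) applied to $T'$, the expected number of these colliding with $z$ is $\tilde O(B_ia^{H-i})$. This holds for every $T$, so we may multiply by the expected number of counted prefixes. By (2), the contribution is
$$\tilde O\big(nr^i\cdot R^{-(H-i)}\cdot\sigma^2\cdot B_ia^{H-i}\big)=\tilde O(\sigma^3m).$$

*Time of the final stage.* Let $Z$ be the total number of far strings in the buckets of $q$. Only heavy buckets are opened, so at most $1+2Z/\sigma$ pieces are listed. By (2), $\mathbb EZ=\tilde O(\sigma nr^H)=\tilde O(\sigma m)$. The cost is again $\tilde O(\sigma^3m)$.

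There are $O(\log n)$ stages, and $\sigma^3m=O(n^{3\rho\lambda+y})$. □

### 4.3 Combining the two cases

**Proof of Theorem 1:** *Near-linear space.* Choose parameters attaining (1), and build the structure of Lemma 5. In addition, let $\theta$ range over $\theta_0$ and the multiples of $1/\ell$ in $[0,\theta_0]$. For each $\theta$, put $h=\min\{1,y+\lambda\theta\}$ and draw $\lceil\log^2n\rceil$ independent samples of $\lceil n^{1-h}\rceil$ strings. Index each sample by Lemma 3 with $v=\rho+\theta$.

The query searches all these structures. The space is $\tilde O(n)$ and the time is $\tilde O(n^{\alpha(\rho)})$; a sample with $h=1$ costs only $\tilde O(1)$.

Let $x$ have agreement at least $R$ with $q$, and let $A=E(q,x)$. If $A$ is safe for $x$, Lemma 5 applies.

Otherwise, sort those numbers $U_A(E(x,x'))$ that exceed $a$ as $a_1\ge a_2\ge\cdots$. Since $\sum_ja_j^H>m$, some $j$ satisfies
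$$j\,a_j^H\ge\frac{m}{1+\ln n}.$$
Let $\theta$ be the least grid value with $r^\theta\le a_j$. Then $a_j^H=O(n^{-\lambda\theta})$, so $j=\Omega(n^{y+\lambda\theta}/\log n)$. Each of the first $j$ strings has agreement at least $Ra_j\ge r^{\rho+\theta}$ with $q$. With probability $1-o(1)$, one of the samples for $\theta$ contains such a string, and Lemma 3 then returns a valid answer.

*General $s$.* Put $n_0=\lceil n^{s/\rho}\rceil$. Draw $O(n^{\rho-s})$ tuples of length $\lceil(1-s/\rho)\ell\rceil$, enough for the near string to share a bucket with $q$ with constant probability. Cut every bucket into chunks of $n_0$ strings, the last possibly smaller. Give each chunk its own near-linear structure. The total space is $\tilde O(n^{1+\rho-s})$.

For each chunk in one of its buckets, the query checks $O(\log n)$ random members and then searches the chunk. With high probability, every chunk it searches is at least half far. A bucket of $q$ has at most $n_0$ far strings in expectation, so $O(1)$ chunks per tuple are searched in expectation. The time is $\tilde O(n^{\rho-s}n_0^{\alpha(\rho)})$.

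To return to sets, increase $s$ by the change in $\rho$ caused by $\zeta$. This preserves the space exponent. By continuity, it costs less than $\varepsilon$ in the time exponent when $\zeta$ is small.

*Part (a).* Take $\lambda=1-\beta$, so that $y=\beta$ and $3\rho\lambda+y=4\beta$. With $v=\rho+\theta$ and $h=y+\lambda\theta$,
$$1-h=\frac{1-\theta}{1+\rho}\le\frac1{1+v}.$$
The second term of $G$ minus the first is $(3-v)(1-h-\frac1{1+v})\le0$. Hence
$$G(v,h)=\frac{(\rho+\theta)(1-\theta)}{1+\rho}.$$
The choice $\theta_0=0$ gives $\alpha(\rho)\le4\beta$.

Now let $\rho<1/4$, so that $3\rho<1-\rho$. The last display is strictly below $4\beta$ for $\theta\in[0,3\rho]$. By continuity, the inner maximum in (1) stays below $4\beta$ when $\theta_0$ is slightly above $3\rho$ and $\lambda$ is slightly above $1-\beta$. For such parameters,
$$3\rho\lambda+y=4\beta-(\theta_0-3\rho)(\lambda-1+\beta)<4\beta.$$

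*Part (b).* For $\rho\ge1/4$, use (a). For $1/10\le\rho\le1/4$, take $\theta_0=1-\rho$ and $\lambda=1-\beta/5\ge0.96$. Then
$$y=\frac{\beta(1+4\rho)}5,\qquad3\rho\lambda+y=\frac{16\rho}5,\qquad y+\lambda\theta=\lambda v-\frac{4\beta}5.$$
Maximizing over $v$, the first term of $G$ is at most
$$\frac{(1+4\beta/5)^2}{4\lambda}=\frac{(5+9\rho)^2}{20(1+\rho)(5+4\rho)}\le\frac{5+9\rho}{20}\le\frac{16\rho}5.$$
By the AM–GM inequality, the second term satisfies
$$\frac{4v}{1+v}-3\lambda v+\frac{12\beta}5\le\big(2-\sqrt{3\lambda}\big)^2+\frac{12\beta}5<0.092+\frac{12\beta}5.$$
This is below $16\rho/5$, since $16\rho/5-12\beta/5=4\beta(1+4\rho)/5>0.1$. □

## 5 Other Efficient $k$-Way Similarities

Section 4 uses nothing about minwise hashing beyond its collision probabilities.

**Theorem 2** *Let $0<p_2<p_1<1$ be constants. Suppose a random pair $(g_1,g_2)$ satisfies $g_1(S)=g_2(Q)$ with probability at least $p_1$ when $Sim(Q,S)\ge R_0$, and at most $p_2$ when $Sim(Q,S)<cR_0$. Then Theorem 1 holds for $Sim$ with $\rho=\log p_1/\log p_2$, at the added cost of storing and evaluating $O(\log n)$ such pairs.*

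**Proof:** Form the strings of Section 3 from independent pairs, and use $R=p_1-\zeta$ and $r=p_2+\zeta$. □

This covers the probability generating function transformations of [1, Theorem 2]. For $\rho<1/3$ and $s>0$, it also improves the query exponent of [5, Theorem 1] for every LSH family with constant collision probabilities, at the price of slower preprocessing.

## 6 Algorithms for the $c$-CP and $c$-BC Problems

With $t$ outputs, the method of [1] uses space $n^{1+t\rho}$ and query time $\tilde O(n^{t\rho})$. We first reduce the space and then the time.

**Theorem 3** *Consider $c$-CP with $t$ outputs.*

- *(i) If $t\rho<1/3$, the bounds of Theorem 1 hold with $t\rho$ in place of $\rho$.*
- *(ii) For every $\rho$ and $\varepsilon>0$, space $\tilde O(n)$ suffices for query time $O(n^{\max(1,t\rho)+\varepsilon})$.*

For $\rho\ge1/2$, part (ii) reduces the space in [1, Theorem 3] from $n^{1+2\rho}$ to $\tilde O(n)$ at essentially the same query time. We need a standard averaging argument.

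**Lemma 6** *Let $F\subseteq[d]$ have size $gd>0$. If each of $M\ge t$ strings agrees with $q$ on at least $bd$ coordinates of $F$, then some $t$ of them have joint agreement at least $g(b/g)^t-t^2/M$ with $q$.*

**Proof:** Draw $t$ of the strings with replacement. By Jensen's inequality over $F$, their expected joint agreement with $q$ is at least $g(b/g)^t$. A repetition has probability at most $t^2/M$. □

**Proof of Theorem 3:** (i) Take $b$ slightly above $r^{1/t}$, and a constant $M$ with $b^t-t^2/M\ge r$. By Lemma 6, it suffices to collect either all $t$ strings of the promised solution, or any $M$ strings of agreement at least $b$.

For each of $O(M)$ rounds, split the collection at random into $2M$ groups. Index each group as in Theorem 1, with thresholds $R$ and $b$. The query searches all groups, round by round. While neither goal is met, a missing solution string shares its group with no collected string with probability at least $1/2$. So each round collects a new string with constant probability.

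(ii) Store only the strings. Fix a large constant $j$. At query time, explore depth-first a random tree of depth $D=\lceil t\ell/j\rceil$ and degree $\lceil2R^{-j}\rceil$, with a random $j$-tuple on each edge. A node holds the list of strings that match $q$ along its path, obtained by filtering its parent's list.

Discard lists with fewer than $t$ strings. At an inner node, check $O(\log n)$ random $t$-subsets. At a leaf, check all $t$-subsets until one is valid.

The promised solution survives to a leaf with probability at least $1/2$. Indeed, if it survives below a child with probability $p\ge1/2$, it survives below the parent with probability at least $1-e^{-2p}\ge1/2$.

At depth $i$, the number $Z$ of far $t$-subsets in a list has mean at most $n^tr^{ji}$. With high probability, a list is expanded only if at least half of its $t$-subsets are far. Its length is then at most $t(2Z)^{1/t}$, which has mean $O(nr^{ji/t})$. At a leaf, $\mathbb EZ\le1$. The expected work is therefore
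$$\tilde O\Big(\sum_{i\le D}(3R^{-j})^i\,(1+nr^{ji/t})\Big)=\tilde O(n+3^Dn^{t\rho}).$$
Finally, $3^D=O(n^{\varepsilon/2})$ for large $j$. □

When $t\rho<1$, the exponent $t\rho$ is far from the best possible for large $t$.

**Theorem 4** *Fix $r_0,\tau\in(0,1)$ and $\varepsilon>0$. Let $cR_0=r_0$ and $R_0=r_0^{\tau/t}$, so that $t\rho=\tau$. For every sufficiently large constant $t$, put*
$$\gamma=(1+\varepsilon)\,\frac{\ln(1/(1-\tau))}{\ln t}.$$
*Then $c$-CP with $t$ outputs admits query time $\tilde O(n^\gamma)$, with space and preprocessing time $\tilde O(n^{1+\gamma})$. The $(t+1)$-way $c$-BC problem can be solved in time $\tilde O(n^{1+\gamma})$.*

The method of [1] has $\tau$ in place of $\gamma$. We first hash into clusters of small diameter, as in [12], and then hash on rare symbols, in the spirit of [13]. The new point is that Lemma 6 disposes of the strings with few rare symbols.

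**Proof of Theorem 4:** Put $L=\ln(1/r_0)$, fix $\xi\in(\tau,1)$ close to $1$, and set
$$\zeta=t^{-2},\quad\omega=\frac{\tau L}t+\zeta,\quad\nu=\frac{\xi L}t,\quad\Delta=\frac{\ln^2t}t,\quad\phi=\frac{\ln^3t}t,\quad M=t^3.$$
*Distance* means one minus agreement. Each solution string is within distance $\omega$ of $q$.

*One tree.* The root partitions the strings by a random tuple of length $\lceil4\Delta^{-1}\ln n\rceil$. At a later node with string set $X$, call coordinate $i$ *quiet* if some symbol $z_i$ has frequency at least $1-\phi$ there. Let $D(x)$ be the set of quiet $i$ with $x_i\ne z_i$. Call $x\in X$ *central* if $|D(x)|\le\nu d$.

The node stores $M$ central strings, or all of them if there are fewer. It orders $[d]$ at random and sends each non-central $x$ to the child $(i,x_i)$, where $i$ is the first element of $D(x)$. A child has at most $\phi|X|$ strings, so a path has at most $\ln n/\ln(1/\phi)$ such steps. The tree takes $\tilde O(n)$ time and space to build.

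The query follows the key determined by $D(q)$ for as long as that child exists. At each node it checks all $t$-subsets of the stored strings. It also adds stored strings within distance $\omega$ to a pool of capacity $M$, shared by all trees. At the end it checks all $t$-subsets of the pool.

*Reaching a solution string $x$.* The strings $q$ and $x$ collide at the root with probability $\Omega(n^{-O(\omega/\Delta)})$, and $\omega/\Delta=O(1/\ln^2t)$. Condition on this. A string at distance more than $\Delta$ from $x$ then matches each sampled coordinate with probability at most $1-(\Delta-\omega)\le1-\Delta/2$. So with probability at least $1-1/n$, the whole bucket is within distance $2\Delta$ of $q$.

At a node where $x$ is not central, $q$ follows $x$ unless they differ at the first element of $D(x)\cup D(q)$. That has probability at most $\omega/\nu$, which tends to $\tau/\xi$. Also $\ln(1/\phi)\sim\ln t$. Hence, for $\xi$ close to $1$ and large $t$, the following holds with probability $\Omega(n^{-\gamma})$: the query reaches the node where $x$ is central, and all strings there are within $2\Delta$ of $q$. With $\tilde O(n^\gamma)$ trees, this happens for all $t$ solution strings with high probability.

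*At that node.* Either $x$ is stored, or $M$ central strings are. In the second case, let $F$ be the set of coordinates where at least a $1-\phi$ fraction of $X$ agrees with $q$. By Markov's inequality, its density is $g\ge1-2/\ln t$. These coordinates are quiet with $z_i=q_i$, so Lemma 6 applies with $b=g-\nu$. It gives joint agreement at least
$$g(1-\nu/g)^t-1/t\ \longrightarrow\ r_0^{\xi}>r_0\qquad(t\to\infty).$$
For large $t$, the query thus finds a valid answer at this node.

Otherwise every solution string is offered to the pool. Either the pool contains them all, or it is full. A full pool contains a valid answer by Lemma 6, since $(1-\omega)^t-1/t\to r_0^\tau>r_0$.

*Best cluster.* Assign each set at random to a query side or a data side. Index the data side, and search with every set on the query side. With probability at least $2^{-t-1}$, exactly one solution set is on the query side. Repeat $O(2^t)$ times. □

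## 7 Comparison at Near-Linear Space

Table 1: Query exponents with space $\tilde O(n)$, capped at 1.

| $\rho$ | 0.10 | 0.15 | 0.20 | 0.25 | 0.30 |
|---|---|---|---|---|---|
| McCauley [5, Theorem 1] | 0.400 | 0.600 | 0.800 | 1 | 1 |
| Baseline $4\rho/(1+\rho)$ | 0.364 | 0.522 | 0.667 | 0.800 | 0.923 |
| Theorem 1(a), (b) | **0.320** | **0.480** | **0.640** | 0.800 | 0.923 |

McCauley also gives a Euclidean bound [5, Theorem 2]. Under the usual embedding of sets as unit vectors, its exponent tends to $1$ as $R_0\to0$, because the Euclidean approximation factor tends to $1$.

The same happens to every scheme in the *list-of-points* model of [3]. Such a scheme fixes pairs of sets $(A_j,B_j)$ independently of the data and stores each list $\mathcal C\cap A_j$. A query $q$ scans the lists with $q\in B_j$. The following is the standard hypercontractive argument of [3, 4], included only for comparison.

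**Fact 1** *For $R_0<1/3$ and any $c$, a list-of-points scheme with space $n^{1+o(1)}$ has query time at least $n^{1-3R_0-o(1)}$.*

**Proof:** Take $n$ uniform strings over $\lceil1/(cR_0)\rceil$ symbols, of length a large multiple of $\log n$, viewed as sets $\{(i,x_i)\}$. Form $q$ from one of them, $x$, by keeping each symbol with probability $2R_0$ and redrawing it otherwise. Let all query sets equal $q$. With high probability, $x$ is near and every other string is far.

By convexity, the one-coordinate noise operator $\mathsf N$ multiplies relative entropy to the uniform distribution by at most $2R_0$. Ahlswede and Gács [14] show that for any $b<1$ above this contraction constant, $\|\mathsf Nf\|_p\le\|f\|_{bp}$ holds for all large $p$, and that this inequality tensorizes. Take $b=3R_0$ and $u=1/(bp)<1$.

Let $a_j$ and $b_j$ be the measures of $A_j$ and $B_j$. The expected space is at least $S=n\sum a_j$, and the expected time is at least $T=\sum b_j(1+(n-1)a_j)$. By Hölder's inequality, $x$ is scanned with probability at most
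$$\sum_ja_j^{1-1/p}b_j^{u}=\sum_ja_j^{1-u}\big(b_ja_j^{1-b}\big)^u\le(S/n)^{1-u}\big((n-1)^{b-1}T\big)^u.$$
Constant success probability gives the claim. □

For example, $R_0=0.03$ and $\rho=1/4$ give exponent at least $0.91$ for lists, $1$ for [5, Theorem 1], and $0.8$ here.

## 8 Future Work

***Reaching $3\rho$.*** If the hash tables behaved like random functions, Hellman's trade-off would suggest exponent $3\rho$. Theorem 1 is within a factor $16/15$ of this for $\rho\ge1/10$. We do not obtain a leading constant below $4$ as $\rho\to0$.

***Larger $\rho$.*** For $\rho\ge1/3$, we know no near-linear index whose query exponent stays bounded away from $1$ as $R_0\to0$.

***Preprocessing.*** Our certificates take polynomial time to compute, with a degree that depends on the thresholds. Practical use would need a faster construction.

## 9 Conclusions

The tables used for $k$-way resemblance search can be stored implicitly at a lower cost in query time than general function inversion gives. The saving comes from convexity: one distribution per set serves every query for which that set is uncrowded, and sampling serves the rest. When several sets must be reported, separate arguments give large savings in space for $t\rho\ge1$, and in time for $t\rho<1$ and large $t$.

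## References

[1] A. Shrivastava and P. Li. Beyond pairwise: Provably fast algorithms for approximate $k$-way similarity search. *NIPS*, 2013.

[2] T. Christiani and R. Pagh. Set similarity search beyond MinHash. *STOC*, 2017.

[3] A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

[4] T. D. Ahle and J. B. T. Knudsen. Subsets and supermajorities: Optimal hashing-based set similarity search. *FOCS*, 2020.

[5] S. McCauley. Improved space-efficient approximate nearest neighbor search using function inversion. arXiv:2407.02468, 2024.

[6] M. Hellman. A cryptanalytic time-memory trade-off. *IEEE Trans. Inform. Theory*, 1980.

[7] A. Fiat and M. Naor. Rigorous time/space trade-offs for inverting functions. *SIAM J. Comput.*, 2000.

[8] I. Dinur, A. Golovnev, C. Yan and Y. Zhu. Function inversion reporting. arXiv:2611.13294, 2026.

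[9] P. Oechslin. Making a faster cryptanalytic time-memory trade-off. *CRYPTO*, 2003.

[10] M. Naor and M. Sieradzki. Prism tables: Improving time-memory tradeoffs for function inversion. arXiv:2611.41810, 2026.

[11] R. Bell and T. Cover. Competitive optimality of logarithmic investment. *Math. Oper. Res.*, 1980.

[12] A. Andoni, P. Indyk, H. L. Nguyen and I. Razenshteyn. Beyond locality-sensitive hashing. *SODA*, 2014.

[13] S. McCauley, J. W. Mikkelsen and R. Pagh. Set similarity search for skewed data. *PODS*, 2018.

[14] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
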